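# On the Cost of Replacing MAC Neurons With MAM Neurons in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiply-And-Max/min (MAM) neurons keep only the largest and the smallest of their weighted inputs, and have been proposed as easily prunable substitutes for Multiply-and-ACcumulate (MAC) neurons. Networks with MAM hidden layers and a MAC output are universal approximators, but this does not tell how large they must be to do the work of a given MAC network. We determine the worst-case size in high dimension, up to logarithmic factors in the exponent. Consider a MAC network with $N$ inputs, any fixed depth, any width, 1-Lipschitz activations and path norm $\Lambda$. We prove that $L$ MAM layers, fed by single-input neurons, reproduce it uniformly within $\epsilon$ with $N\exp((\Lambda/\epsilon)^{1/L+o(1)})$ parameters. We also prove that the exponent $1/L$ cannot be lowered, even when the target is one ReLU neuron and the MAM weights are arbitrary real numbers. Thus the two kinds of network do not have the same expressive power at comparable size, yet a whole deep network has the same conversion exponent as a single neuron.**

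***Index Terms*—Approximation rate, circuit complexity, deep neural network, multiply-and-max/min, pruning.**

## I. Introduction

A Multiply-And-Max/min (MAM) neuron replaces the sum in a Multiply-and-ACcumulate (MAC) neuron by the sum of its two extreme terms. In the experiments of Prono et al. [1], layers of this kind tolerate much heavier pruning than MAC layers. Bich et al. [2] observed that the approach rests on the assumption that hybrid MAM&MAC networks are as expressive as MAC-only ones. They supported it by proving that two MAM layers and a MAC output, with a normalization stage in the uniform case, form a universal approximator. Their networks use about $\epsilon^{-N}$ parameters for a Lipschitz function of $N$ inputs, and they point out that efficient approximation does not follow.

Since the purpose of the substitution is to save memory, the assumption matters in its quantitative form. *Given a MAC network, how large must a MAM network of prescribed depth be to reproduce it?*

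We answer this question with upper and lower bounds that have the same exponent at every depth (Table I). The relevant quantity is the ratio $T=\Lambda/\epsilon$ between the path norm of the MAC network and the tolerance. The width of the MAC network plays no role, and the input dimension enters linearly.

The MAC depth $D$ does not affect the exponent either. Converting the MAC layers one after the other would leave only $L/D$ MAM layers to each, which suggests the exponent $D/L$. We obtain $1/L$ by letting every MAM layer refine all MAC layers at once.

**TABLE I.** Size needed for tolerance $\epsilon$, with $T=\Lambda/\epsilon$ and fixed depths

| Target | MAM layers after the single-input layer | Size | Source |
|---|---|---|---|
| Lipschitz function | 1, with normalization | $\sim\epsilon^{-N}$ suffices | [2] |
| Any MAC network | any $L$ | $N\exp(T^{1/L}\,\mathrm{polylog}\,T)$ suffices | Theorem 1 |
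| One MAC neuron, $N\ge T$ | any $L$ | $\exp(\Omega(T^{1/L}))$ can be necessary | Theorem 2 |

Section II discusses earlier work, and Section III defines the models and outlines the arguments. Section IV states the theorems, Section V illustrates them, and Section VI contains the proofs.

## II. Related Works

Several works study networks that aggregate by maxima. Some morphological architectures fail to be universal [3], and sparse maxout networks obey a depth hierarchy for exact representation [4]. The reverse of our problem, computing a maximum with ReLU neurons, is treated in [5], [6]. Boolean complexity has been used to limit other selective models, such as $\ell_\infty$-distance networks [7] and hard-attention Transformers [8]. To our knowledge, no size lower bound or dimension-efficient conversion was available for MAM networks.

The closest quantitative results concern AND/OR circuits. Using probabilistic amplification, which goes back to Valiant [9], O'Donnell and Wimmer [10] and Amano [11] showed that depth $d$ and size $\exp(O(\delta^{-1/(d-1)}))$ suffice to detect a bias $\delta$ in a coin. This is optimal [12], [13]. Lecomte and Ramakrishnan [14] recently obtained size $2^{O(n^{1/(d-1)})}$ for all symmetric functions of $n$ bits. These results concern a single sum. Theorem 1 attains the corresponding exponent, with a linear top gate, for any fixed number of nested sums separated by Lipschitz nonlinearities.

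Nested sums are also the subject of multilevel Monte Carlo methods [15]. Quantum versions estimate them with $\tilde O(1/\epsilon)$ queries for any fixed number of nestings [16], [17], and are the nearest analogue of our case $L=1$. We borrow from this literature the telescoping over scales.

Three other ideas are borrowed. Producing the most significant digits of all stages first is the principle of on-line arithmetic [18]. The passage from $u$ to $u/(1+u)$ in Lemma 2 is the logistic Bernoulli factory [19]. The final sampling step follows Maurey and Barron [20]. Our lower bound applies Håstad's switching lemma [21], [22] and Paturi's theorem [23], along the lines of lower bounds for circuits with a threshold output [24].

## III. General Model and Proof Strategy

Inputs range over $\mathbb X=[0,1]^N$. A MAM neuron computes

$$u=\Big[\max_j w_jv_j+\min_j w_jv_j+b\Big]^+ \tag{1}$$

where $[\cdot]^+=\max\{0,\cdot\}$. As in [2], the index $j$ runs over the whole previous layer, null weights included.

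We denote by $\mathcal Z_L$ the networks made of an *encoding layer* of single-input neurons $[wx_i+b]^+$, then $L$ MAM layers, and then an affine output. The construction with linear output in [2] belongs to $\mathcal Z_1$. We write $\#\mathrm p$ for the number of non-null parameters. We write $\#\mathrm n$ for the number of neurons, not counting hidden neurons whose parameters are all null. Thus $1\le\#\mathrm n\le\#\mathrm p+1$.

A MAC network of depth $D$ has the inputs in layer $0$, hidden layers $1,\dots,D$, and one output neuron in layer $D+1$. A neuron $v$ computes

$$t^v=\sum_u w_{vu}y^u+b_v,\qquad y^v=\Psi^v(t^v) \tag{2}$$

where $u$ runs over the previous layer and $\Psi^v$ is any 1-Lipschitz function. The output is $f=t^{\rm out}$. Set $\lambda_u=1$ for the inputs and

$$\lambda_v=\sum_u|w_{vu}|\lambda_u . \tag{3}$$

The number $\lambda_{\rm out}$ is the $\ell_1$ *path norm* [25]. Let $\mathcal F_{D,\Lambda}$ be the set of functions computed by such networks, of any width, with $\lambda_{\rm out}\le\Lambda$.

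Our construction uses one kind of MAM neuron, which already appears in [2]. With bias $1$, weights $-1$ on a set $I$ of nonnegative inputs, and null weights elsewhere (at least one), (1) becomes

$$u=\Big[1-\max_{j\in I}v_j\Big]^+ \tag{4}$$

where an empty maximum is $0$. On Boolean values this is a NOR gate. We represent real quantities as acceptance probabilities of random NOR trees, and the output neuron averages many such trees.

We smooth the MAC network at scales $2^{-j}$ and compute the differences between consecutive scales. An accuracy gain $K$ *for all MAC neurons together* can be obtained by an OR of ANDs in which each AND has about $K$ arguments. Consecutive blocks of this kind share a layer, and the last block uses the output neuron in place of its OR. Hence $L$ layers give accuracy about $K^{-L}$ with size about $e^K$.

For the lower bound, we note that a maximum of decision trees is a decision list, whatever the weights are. Random restrictions then turn a small MAM network into a polynomial of low degree.

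## IV. Main Results

*Theorem 1:* For all $D,L\ge1$ there is a constant $C=C(D,L)$ with the following property. For any $N$, any $f\in\mathcal F_{D,\Lambda}$ and any $0<\epsilon\le\Lambda/2$, there is a $Z\in\mathcal Z_L$ such that $\sup_{\mathbb X}|f-Z|\le\epsilon$ and

$$\#\mathrm p\le N\exp\left(C\Big(\frac\Lambda\epsilon\Big)^{1/L}\ln^{5D+1}\frac\Lambda\epsilon\right). \tag{5}$$

All weights in the $L$ MAM layers of $Z$ are $0$ or $-1$.

*Theorem 2:* There is an absolute constant $c>0$ such that, for any $L\ge1$ and any even $n$ with $2\le n\le N$, a network $Z\in\mathcal Z_L$ must have

$$\#\mathrm n\ge\frac{2^{c\,n^{1/L}}}{32\,n} \tag{6}$$

in each of the following cases.

(a) $\sup_{\mathbb X}|f-Z|\le\tau_n/(6n)$, where

$$f(\boldsymbol x)=\Big[\sum_{i=1}^N w_i\big(x_i-\tfrac12\big)\Big]^+,\qquad |w_1|\ge\dots\ge|w_N|,\qquad \tau_n=\sum_{i\ge n}|w_i|>0 .$$

(b) $\int_{\mathbb X}|f-Z|\le\Lambda/(16n)$, where $\Lambda>0$ and

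$$f(\boldsymbol x)=\frac\Lambda n\,\Phi(x_1+\dots+x_n),\qquad \Phi(t)=\operatorname{dist}(t,\mathbb Z)-\tfrac14 .$$

Theorem 2 places no restriction on the magnitude or the precision of the weights. Together, the theorems identify the exponent in every $q$-norm.

*Corollary 1:* Fix $D,L\ge1$ and $1\le q\le\infty$. Let $P$ be the least number of parameters with which networks in $\mathcal Z_L$ approximate every $f\in\mathcal F_{D,\Lambda}$ within $\epsilon$ in the $q$-norm on $\mathbb X$. If $T=\Lambda/\epsilon\to\infty$ and $T\le N\le\exp(T^{1/L})$, then

$$\ln P=T^{1/L+o(1)}. \tag{7}$$

For $q=\infty$, this remains true when all activations are required to be ReLU.

### A. Limitations of the Current Approach

The bounds on $\ln P$ differ by a polylogarithmic factor, and they match only when the dimension is at least of order $\Lambda/\epsilon$. Theorem 1 is an existence result with large constants and steep encoding neurons, and it says nothing about training.

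If the encoding layer is counted as an ordinary MAM layer, networks with $H\ge2$ hidden layers lie between $\mathcal Z_{H-1}$ and $\mathcal Z_H$. Their exponent is then located between $1/H$ and $1/(H-1)$.

Theorem 2 does not cover normalized outputs or architectures that retain hidden MAC layers. In particular, it does not conflict with the experiments in [1].

## V. Examples

*Wide networks.* Suppose that every neuron of a MAC network has weights of $\ell_1$ norm at most 1, so that $\Lambda\le1$. For fixed $D$ and $\epsilon$, Theorem 1 gives a MAM network with $O(N)$ parameters, whatever the original width. This holds already for the architecture of [2], uniformly on $\mathbb X$ and without normalization.

*One dense neuron.* Let $f=[\sum_i x_i-N/2]^+$ with $N$ a multiple of 4, and let $\epsilon=1/6$. Theorem 1 and Theorem 2(a) with $n=N/2$ show that the optimal size at fixed depth is $\exp(N^{1/L+o(1)})$. Since $c$ is absolute, polynomial size requires $L=\Omega(\log N/\log\log N)$.

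*The value of one more layer.* The function in Theorem 2(b), with $N=n$, is computed by $2n$ hidden ReLU neurons. The tolerance is half of $\int_{\mathbb X}|f|$. With $L+1$ MAM layers it is met by $\exp(n^{1/(L+1)+o(1)})$ parameters, while $L$ layers need $\exp(\Omega(n^{1/L}))$. Every additional layer therefore yields a superpolynomial saving, even for the mean error.

*Relation to pruning.* Suppose that the neuron in Theorem 2(a) is reproduced within $\epsilon$ by at most $S\ge N$ neurons. Then (6) fails for some even $n=(O(\log S))^L$, so either $n>N$ or $\tau_n<6n\epsilon$. Deleting the terms with $i\ge n$ thus changes $f$ by at most $3n\epsilon$. At fixed depth, such a neuron has a polynomial-size MAM replacement only if magnitude pruning to polylogarithmically many weights already achieves the same error, up to a polylogarithmic factor.

## VI. Network Construction and Proofs of Theorems

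In Sections VI-A to VI-C, implicit constants depend only on $D$ and $L$. We take a sufficiently large integer $J$ and set

$$K=2^J,\qquad R=J^2 .$$

An error is *negligible* if it is at most $e^{-\Omega(R)}$. We write $g\simeq g'$ when $\sup_{\mathbb X}|g-g'|$ is negligible. Such an error remains negligible after multiplication by $K^{O(1)}$. For a family of functions we always require one common bound. Each lemma preserves this uniformity, and the lemmas are nested only $O(DL)$ times.

All averages over real parameters below have continuous integrands and can be replaced by finite averages with negligible error, so no measurability issue arises.

Let $\sigma(s)=1/(1+e^{-s})$, and let $A$ be a random variable with density $\sigma'=\sigma(1-\sigma)$. It is symmetric and $\mathbb E|A|=2\ln2$.

### A. Signals and Their Cost

Fix a set $\mathcal T$ of Boolean functions on $\mathbb R^N$, called *tests*.

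- A *DNF of cost $k$* is an OR of at most $e^k$ ANDs, each of at most $k$ tests.
- A *monomial of cost $k$* is an AND of at most $k$ tests, multiplied by a real coefficient of modulus at most $e^k$.

An empty AND is 1 and an empty OR is 0. By distributivity, costs add when DNFs are combined by AND. They also add when monomials are multiplied.

A function $p:\mathbb X\to[0,1]$ is a *signal of cost $k\ge1$* over $\mathcal T$ if there are random DNFs $F^+,F^-$ and a random monomial $G$, all of cost $k$ and with laws not depending on $\boldsymbol x$, such that

$$\mathbb EF^+\simeq p,\qquad \mathbb EF^-\simeq1-p,\qquad \mathbb EG\simeq p .$$

A real function $g$ has *amplitude $\Gamma$ and cost $k$* if $g=\Gamma(2p-1)$ for such a signal $p$.

*Lemma 1:*

(i) Constants in $[0,1]$ are signals of cost 1. An average of signals of cost $k$ is a signal of cost $k$.

(ii) If $p,q$ are signals of cost $k$, then $1-p$ and $pq$ are signals of cost $O(k)$.

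(iii) Let $g_\omega$ have amplitude $\Gamma_\omega$ and cost $k$, and let $\nu$ be a signed measure with $\int\Gamma_\omega\,d|\nu|\le\Gamma$. Then $\int g_\omega\,d\nu$ has amplitude $\Gamma$ and cost $O(k)$.

(iv) If $g,g'$ have amplitudes $\Gamma,\Gamma'$ and cost $k$, then $gg'$ has amplitude $2\Gamma\Gamma'$ and cost $O(k)$.

*Proof of Lemma 1:* Part (i) follows by mixing distributions.

For $1-p$, exchange $F^+$ and $F^-$, and use the monomials $2$ and $-2G$ with equal probability. For $pq$, take independent representations and use $F_p^+\wedge F_q^+$, $F_p^-\vee F_q^-$ and $G_pG_q$.

For (iii), average the signals $p_\omega$, complemented where $\nu$ is negative, with weights $\Gamma_\omega\,d|\nu|/\Gamma$. Give the remaining weight to the constant $1/2$.

For (iv), let $p,q$ be the underlying signals. The mean $r$ of $pq$, $(1-p)(1-q)$, $1-p(1-q)$ and $1-(1-p)q$ satisfies $2r-1=\frac12(2p-1)(2q-1)$. □

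For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients.

*Lemma 2:* Let $P$ be a real polynomial in $r$ variables, of degree at most $n_i$ in the $i$th one, with $\|P\|\le e^\beta$ and $\beta\ge0$.

(i) If the $G_i$ are random monomials of costs $k_i$, then $P(\mathbb EG_1,\dots,\mathbb EG_r)$ is the mean of a random monomial of cost $\sum_in_ik_i+\beta$.

(ii) Suppose that $P$ has nonnegative coefficients and the $F_i$ are random DNFs of costs $k_i$. Put $u=P(\mathbb EF_1,\dots,\mathbb EF_r)$. Then there is a random DNF $F$ of cost $\sum_in_ik_i+\beta+R$ with $\mathbb EF\simeq u/(1+u)$.

*Proof of Lemma 2:* Put $\lambda=e^\beta$. Choose each term of $P$ with probability equal to the modulus of its coefficient divided by $\lambda$. With the remaining probability, output 0. In the chosen term, replace every occurrence of a variable by an independent copy of the corresponding $G_i$ or $F_i$.

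For (i), multiply these copies together and by $\pm\lambda$, according to the sign of the coefficient.

For (ii), the AND of the copies is a random DNF of cost $\sum_in_ik_i$ and mean $u/\lambda$. Take the OR of $M$ independent copies of it, where $\Pr[M=m]=(1-\rho)\rho^m$ for $m\ge0$ and $\rho=\lambda/(1+\lambda)$. This OR vanishes with probability

$$\frac{1-\rho}{1-\rho(1-u/\lambda)}=\frac1{1+u}.$$

Truncating $M$ at $\lceil(1+\lambda)R\rceil\le\lambda e^R$ changes that probability by at most $e^{-R}$. □

The next lemma provides amplification at a cost that is linear in the gain.

*Lemma 3:* Let $p_1,\dots,p_r$ be signals of costs $k_1,\dots,k_r$. Let $s=b+\sum_iw_ip_i$, where $b$ is arbitrary and both $r\ge1$ and $W=\sum_i|w_i|$ are at most $K^{O(1)}$. Then $\sigma(s)$ is a signal of cost $O\big(R\sum_i(1+|w_i|)k_i\big)$.

*Proof of Lemma 3:* Since $1-\sigma(s)=\sigma(-s)$, it is enough to construct $F^+$ and $G$. Replacing some $p_i$ by $1-p_i$ and adjusting $b$, we may assume $w_i\ge0$. If $|b|>W+R$, then $\sigma(s)$ is within $e^{-R}$ of a constant. Hence assume $|b|\le W+R$.

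Let $\exp_n$ be the Taylor polynomial of degree $n$ of the exponential. For complex $\xi$ with $|\xi|\le n/10$,

$$|e^{-\xi}\exp_n(\xi)-1|\le e^{2|\xi|}\frac{|\xi|^n}{n!}\le e^{n/5}\Big(\frac e{10}\Big)^n\le e^{-n}.$$

Take $n_i=\lceil20R(1+w_i)\rceil$. For $|\zeta|\le R$ and $|q_i|\le2$ we obtain

$$P_\zeta(\boldsymbol q):=e^{\zeta b}\prod_i\exp_{n_i}(\zeta w_iq_i)=e^{\zeta(b+\sum_iw_iq_i)}\big(1+O(re^{-R})\big). \tag{8}$$

The polynomial $P_1$ has nonnegative coefficients and $\|P_1\|\le e^{2W+R}$. Evaluate it at $q_i=\mathbb EF_i^+\simeq p_i$. Its value $u$ satisfies $\ln u\simeq s$, so $u/(1+u)=\sigma(\ln u)\simeq\sigma(s)$. Lemma 2(ii) gives $F^+$ with the stated cost.

For $G$ we use the classical integral

$$\sigma(s)=\frac12+\int_0^\infty\frac{\sin(\xi s)}{\sinh(\pi\xi)}\,d\xi . \tag{9}$$

Restricting it to $[e^{-R},R]$ causes an error $O((1+|s|)e^{-R})$, which is negligible. On that interval, $1/\sinh(\pi\xi)$ has integral $O(R)$. By (8), the real polynomial

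$$Q=\frac12+\int_{e^{-R}}^{R}\frac{\operatorname{Im}P_{\mathrm i\xi}}{\sinh(\pi\xi)}\,d\xi$$

satisfies $Q(\mathbb EG_1,\dots,\mathbb EG_r)\simeq\sigma(s)$. Its degrees are at most $n_i$, and $\|Q\|=O(Re^{RW})$. Lemma 2(i) gives $G$. □

*Lemma 4:* Let $s:\mathbb X\to\mathbb R$ be continuous with $|s|\le K^{O(1)}$. Suppose that $\sigma(s-a)$ is a signal of cost $k\ge J$ for every real $a$. Then, for every continuous $\psi:\mathbb R\to[-1,1]$, the function $\mathbb E\psi(s+A)$ has amplitude 2 and cost $O(Rk)$.

*Proof of Lemma 4:* Put $\phi=1/2+\psi/4$ and

$$q=\mathbb E\phi(s+A)=\int\phi(a)\,\sigma'(s-a)\,da\in[1/4,3/4].$$

Since $\mathbb E\psi(s+A)=2(2q-1)$, we must show that $q$ is a signal of cost $O(Rk)$. Let $\lambda=2(R+\sup|s|)\le K^{O(1)}$. By Lemma 1,

$$q_0=\frac1\lambda\int_{-\lambda/2}^{\lambda/2}\phi(a)\,\sigma(s-a)\big(1-\sigma(s-a)\big)\,da$$

is a signal of cost $O(k)$, and $\lambda q_0\simeq q$. Multiplying its monomial by $\lambda$ gives a monomial for $q$.

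Let $F$ be a random DNF with $\mathbb EF\simeq q_0$, and put $\tilde q=\lambda\,\mathbb EF$. Then $\tilde q\simeq q$, so $0\le\tilde q\le4/5$. Apply Lemma 2(ii) to $P(y)=\sum_{n=1}^R(\lambda y)^n$. Here $u\simeq\tilde q/(1-\tilde q)$, and hence $u/(1+u)\simeq q$. The cost is $O(Rk+R\ln\lambda)=O(Rk)$. The same construction with $1-\phi$ gives a DNF for $1-q$. □

### B. Refining All MAC Layers at Once

We first normalize the MAC network. Neurons with $\lambda_v=0$ are constant and can be absorbed into biases. For the others, replace $t^v$ and $y^v$ by $(t^v-t^v(\boldsymbol 0))/\lambda_v$ and $(y^v-y^v(\boldsymbol 0))/\lambda_v$. The new weights are $w_{vu}\lambda_u/\lambda_v$, and the new activations are still 1-Lipschitz. We may therefore assume

$$b_v=0,\qquad\Psi^v(0)=0,\qquad\sum_u|w_{vu}|=1,$$

and aim at the tolerance $\epsilon/\Lambda$. Every $t^v$ is now bounded by 1 on $\mathbb X$ and is 1-Lipschitz for the maximum norm.

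We omit the superscript $v$ when possible. Let $A_0,A_1,\dots$ be independent copies of $A$, and define

$$\Psi_j(t)=\mathbb E\,\Psi\Big(t+\sum_{i\ge j}2^{-i}A_i\Big),\qquad j\ge0 .$$

Each $\Psi_j$ is continuously differentiable, with $|\Psi_j'|\le1$ and $|\Psi_j-\Psi|\le3\cdot2^{-j}$. Moreover,

$$\Psi_j(t)=\mathbb E\,\Psi_{j+1}(t+2^{-j}A). \tag{10}$$

For $j\ge1$, let $t_j$ and $y_j$ be the values in (2), at input $\boldsymbol x$, when every activation $\Psi$ is replaced by $\Psi_j$. Define $t_0$ and $y_0$ in the same way but at input $\boldsymbol 0$, so that they are constants. Induction on the layers gives

$$|t_0|\le3D,\qquad |t_j-t|\le3D\,2^{-j}\quad(j\ge1). \tag{11}$$

Introduce the rescaled quantities

$$z_j=2^jt_j,\qquad\delta_j=2^j(t_j-t_{j-1}),\qquad\eta_j=2^j(y_j-y_{j-1}).$$

For the input $x_i$ we have $\eta_1=2x_i$, and $\eta_j=0$ for $j>1$. For all other neurons and $0\le m<j$,

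$$\delta_j^v=\sum_uw_{vu}\eta_j^u,\qquad z_j=2^{j-m}z_m+\sum_{i=m+1}^j2^{j-i}\delta_i . \tag{12}$$

For a hidden neuron, (10) and the symmetry of $A$ give $y_{j-1}=\mathbb E\,\Psi_j(t_j-2^{-j}(\delta_j+2A))$. The fundamental theorem of calculus then yields

$$\eta_j=\mathbb E\int_0^1(\delta_j+2A)\,\Psi_j'\big(t_j-2^{-j}\theta(\delta_j+2A)\big)\,d\theta . \tag{13}$$

The following lemma is the central step. Passing through a MAC layer multiplies the cost only by a power of $J$, so the factor $2^{j-m}$ is paid once for the entire network.

*Lemma 5:* Let $m\in\{0,J,\dots,(L-1)J\}$. Suppose that $\sigma(z_m-a)$ is a signal of cost 1 for every hidden neuron and every real $a$. If $m=0$, suppose also that each $x_i$ is a signal of cost 1. Then the following hold for every neuron of layer $d$ and every $m<j\le m+J$.

(i) If $1\le d\le D+1$, then $\delta_j$ has amplitude $O(1)$ and cost $O(J^{5d-4}2^{j-m})$.

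(ii) If $1\le d\le D$, $\theta\in[0,1]$ and $a\in\mathbb R$, then $\sigma(z_j-\theta\delta_j-a)$ is a signal of cost $O(J^{5d-1}2^{j-m})$.

*Proof of Lemma 5:* For $d=1$, $\delta_j$ is either $0$ or $2\sum_iw_{vi}x_i$, so (i) follows from Lemma 1. We show that (i) for layer $d\le D$ implies (ii) for layer $d$, and then (i) for layer $d+1$.

Fix $j,\theta,a$, and put $\rho=2^{j-m}$ and $\xi=z_m-a/\rho$. By (12),

$$z_j-\theta\delta_j-a=\rho(\xi+\Delta),\qquad\Delta=\sum_{i=m+1}^j2^{m-i}\delta_i-\frac{\theta\delta_j}\rho ,$$

and $|\Delta|=O(1)$ by (i). The quantity $\xi$ may be very large, so we replace it by a clipped version. By hypothesis and Lemma 1(i),

$$p=\frac1{2R}\int_{-R}^R\sigma(\xi+\alpha)\,d\alpha$$

is a signal of cost 1. Direct integration gives

$$\hat\xi:=R(2p-1)=\xi+\ln(1+e^{-\xi-R})-\ln(1+e^{\xi-R}).$$

This is an odd increasing function of $\xi$, and it is within $e^{-R/2}$ of $\xi$ when $|\xi|\le R/2$. When $|\xi|>R/2$, the numbers $\xi+\Delta$ and $\hat\xi+\Delta$ have the same sign and modulus at least $R/4$. Since $1\le\rho\le K$, the two cases together give

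$$\sigma(z_j-\theta\delta_j-a)\simeq\sigma\big(\rho(\hat\xi+\Delta)\big). \tag{14}$$

The argument on the right is an affine function of at most $J+1$ signals. The signal $p$ has weight $2R\rho$ and cost 1. The signal underlying $\delta_i$ has weight $O(2^{j-i})$ and cost $O(J^{5d-4}2^{i-m})$. Lemma 3 bounds the cost of (14) by

$$O\Big(R\Big(R\rho+\sum_{i=m+1}^j2^{j-i}J^{5d-4}2^{i-m}\Big)\Big)=O(J^{5d-1}\rho),$$

which proves (ii).

Now fix $\theta$ and a value $\alpha$ of $A$ in (13). Put

$$s=z_j-\theta\delta_j,\qquad \psi(a)=\Psi_{j+1}'\big(2^{-j}(a-2\theta\alpha)\big).$$

By (10), the factor containing $\Psi_j'$ in (13) equals $\mathbb E\psi(s+A)$. By (11), $|s|=O(K^L)$. Part (ii) and Lemma 4 show that this factor has amplitude 2 and cost $O(J^{5d+1}\rho)$, uniformly in $\theta$ and $\alpha$.

If $\delta_j$ has amplitude $\Gamma$, the other factor has amplitude $\Gamma+2|\alpha|$. By Lemma 1, $\eta_j$ therefore has amplitude $4(\Gamma+2\mathbb E|A|)\le4\Gamma+12$ and cost $O(J^{5d+1}\rho)$. The first identity in (12), with $\sum_u|w_{vu}|=1$, now gives (i) for layer $d+1$. □

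### C. Network Construction

*Proof of Theorem 1:* Let $\kappa=O(KJ^{5D+1})$, with $\kappa\ge K$, bound all the costs in Lemma 5. This bound does not depend on the set of tests.

Let $\mathcal T_0$ consist of the tests $x_i>\theta$ and $x_i\le\theta$ with $\theta\in(0,1)$. Taking $\theta$ uniform shows that $x_i$ is a signal of cost 1 over $\mathcal T_0$. Let $\mathcal T_{l+1}$ consist of the negations of the DNFs of cost $\kappa$ over $\mathcal T_l$.

A signal of cost $\kappa$ over $\mathcal T_l$ has cost 1 over $\mathcal T_{l+1}$. Indeed, $\neg F^-$ and $\neg F^+$ serve as its two DNFs, and $\neg F^-$ serves as its monomial.

Since the $z_0$ are constants, Lemma 5 applies over $\mathcal T_0$ with $m=0$. By part (ii) with $\theta=0$ and induction, it applies over $\mathcal T_l$ with $m=lJ$ for every $l<L$. Hence all $\delta_j^{\rm out}$ with $j\le LJ$ have amplitude $O(1)$ and cost $\kappa$ over $\mathcal T_{L-1}$. It follows that

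$$t_{LJ}^{\rm out}=t_0^{\rm out}+\sum_{j=1}^{LJ}2^{-j}\delta_j^{\rm out}$$

has amplitude $O(1)$ and cost $O(\kappa)$. By Lemma 2(i) and (11), there is a random monomial $G=a\,g$ of cost $O(\kappa)$ over $\mathcal T_{L-1}$, with coefficient $a$, such that

$$\sup_{\mathbb X}|\mathbb EG-f|\le(3D+1)K^{-L}. \tag{15}$$

We next count layers. An AND of tests in $\mathcal T_0$ is a NOR of the complementary tests. An AND of tests in $\mathcal T_{l+1}$ is an AND of negated DNFs. It is therefore a single NOR of all their terms, each of which is an AND of tests in $\mathcal T_l$. Consequently, $g$ is a layered tree with $L$ layers of NOR gates and leaves in $\mathcal T_0$. It has $e^{O(\kappa)}$ nodes. Fix an integer $B=e^{O(\kappa)}$ that bounds the number of nodes, $|a|$ and $K^L$.

To obtain a MAM network, draw $\gamma$ uniformly from $[0,1/B]$, independently of $G$. Replace the leaves $x_i>\theta$ and $x_i\le\theta$ by the encoding neurons

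$$\big[B^4(x_i+\gamma-\theta)\big]^+\qquad\text{and}\qquad\big[B^4(\theta-x_i-\gamma)\big]^+ ,$$

and replace each gate by (4). One idle neuron per layer supplies the required null weight. Let $\tilde g$ be the resulting function and $\tilde G=a\tilde g$. Then $0\le\tilde g\le1$, and $\tilde G$ is $B^5$-Lipschitz for the maximum norm.

Fix $\boldsymbol x$. Except with probability at most $2B^{-2}$, every leaf has $|x_i+\gamma-\theta|\ge B^{-4}$. In that event each encoding neuron is either 0 or at least 1, and $\tilde g(\boldsymbol x)=g(\boldsymbol x')$, where $x_i'=\min\{1,x_i+\gamma\}$. Since $|f(\boldsymbol x')-f(\boldsymbol x)|\le1/B$, (15) gives

$$\sup_{\mathbb X}|\mathbb E\tilde G-f|\le(3D+1)K^{-L}+3/B .$$

Finally, let $Z\in\mathcal Z_L$ be the average of $NB^5$ independent copies of $\tilde G$. At any given point, Hoeffding's inequality yields

$$\Pr\big[\,|Z-\mathbb E\tilde G|>1/B\,\big]\le2e^{-NB/2}.$$

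The grid of spacing $B^{-6}$ in $\mathbb X$ has $(B^6+1)^N$ points. For large $B$, a union bound gives a realization with deviation at most $1/B$ on the whole grid. By the Lipschitz bound, its deviation is at most $3/B$ on $\mathbb X$. This realization satisfies

$$\sup_{\mathbb X}|Z-f|\le(3D+7)K^{-L},\qquad\#\mathrm p=O(NB^6)=Ne^{O(\kappa)}.$$

Take the least admissible $J$ for which $(3D+7)K^{-L}\le\epsilon/\Lambda$. Then $K=O((\Lambda/\epsilon)^{1/L})$ and $J=O(\ln(\Lambda/\epsilon))$. Undoing the normalization changes only the output neuron, and (5) follows. □

### D. Lower Bounds

A *$p$-random restriction* independently leaves each bit free with probability $p$, and otherwise fixes it to a uniform value. A *decision list of width $w$* is an ordered list of conjunctions of at most $w$ literals that together cover the cube. Each conjunction carries an arbitrary output value, and the first satisfied one determines the output. We use two published results.

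*Switching lemma* ([21], in the form of [22, Theorem 4]): There is an absolute $C_0\ge1$ with the following property. After a $p$-random restriction, a function computed by a decision list of width $w$ has decision-tree depth at least $k$ with probability at most $(C_0pw)^k$.

*Degree of majority* [23]: There is an absolute $0<c_1\le1/2$ with the following property. For even $m\ge2$, any real polynomial within $1/3$ of the majority function on $\{0,1\}^{m-1}$ has degree at least $c_1m$.

*Lemma 6:* Let $Z\in\mathcal Z_L$, and let each input $x_i$ be a function of at most one of the bits $\beta_1,\dots,\beta_n$. Let $k\ge1$ be an integer and $p=2k/(4C_0k)^L$. With probability at least $1-2^{1-k}\,\#\mathrm n$, a $p$-random restriction makes $Z$ a polynomial of degree at most $2k$ in the free bits.

*Proof of Lemma 6:* Suppose that all outputs $v_j$ of a layer have decision trees of depth at most $w$. For a neuron in the next layer, list the root-to-leaf paths of all these trees. Label each path by $w_j$ times its leaf value, and sort by decreasing label. This is a decision list of width $w$ for $\max_jw_jv_j$. The opposite order gives one for the minimum.

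Apply a restriction with parameter $1/(2C_0w)$. Except with probability at most $2^{1-k}$, both lists become trees of depth at most $k$. The neuron then has a tree of depth at most $2k$.

We use this with $w=1$ for the first MAM layer and $w=2k$ for each later layer. The successive restrictions compose to a $p$-random restriction. By a union bound, with the stated probability all neurons in the last layer have trees of depth at most $2k$. These are polynomials of degree at most $2k$, and so is any affine combination of them. □

*Proof of Theorem 2:* Set $c=c_1/(16C_0)$ and $k=\lfloor cn^{1/L}\rfloor$. If $k=0$, then (6) is trivial. Otherwise, suppose that (6) fails. The failure probability in Lemma 6 is then less than $1/(8n)$. Moreover,

$$pn\ge2k(4/c_1)^L\ge8k/c_1\ge16 .$$

By Chebyshev's inequality, the number $m$ of free bits satisfies

$$\Pr[m\ge4k/c_1]\ge3/4 . \tag{16}$$

Consider case (a). Split the indices into their $n$ residue classes modulo $n$, and let $W_h$ be the sum of $|w_i|$ over class $h\in\{1,\dots,n\}$. Since the moduli are nonincreasing, $W_h\ge W_n\ge\tau_n/n=:\alpha$. For $i$ in class $h$, set

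$$x_i=\frac12+\operatorname{sign}(w_i)\,\frac\alpha{W_h}\Big(\beta_h-\frac12\Big)\in[0,1].$$

Then $f=\alpha\,[\sum_h\beta_h-n/2]^+$, and $Z/\alpha$ is within $1/6$ of $f/\alpha$.

The number $m$ is even with probability $(1+(1-2p)^n)/2\ge1/2$. Given an even $m$, exactly half of the fixed bits equal 1 with probability at least $1/(n+1)\ge1/(2n)$. Together with (16), these events have probability at least $1/(8n)$. Hence some restriction satisfies all of them and the conclusion of Lemma 6.

For that restriction, a polynomial of degree at most $2k$ is within $1/6$ of $[\beta_1+\dots+\beta_m-m/2]^+$, after relabeling the free bits. The difference between its values at $\beta_m=1$ and $\beta_m=0$ is within $1/3$ of the majority of the other $m-1$ bits. Thus $2k\ge c_1m\ge4k$, a contradiction.

Consider case (b). Generate a uniform point of $\mathbb X$ as follows. For $i\le n$, put $x_i=\omega_i+\beta_i/2$, with $\omega_i$ uniform in $[0,1/2]$ and $\beta_i$ a uniform bit. For $i>n$, let $x_i=\omega_i$ be uniform in $[0,1]$. Since $\Phi(t+1/2)=-\Phi(t)$,

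$$f(\boldsymbol x)=(-1)^{\beta_1+\dots+\beta_n}f(\boldsymbol\omega).$$

Fix $\boldsymbol\omega$, and generate the bits by drawing a $p$-random restriction and then filling the free bits uniformly. By (16) and Lemma 6, with probability greater than $1/2$ the restricted $Z$ has degree at most $2k<m$. It is then orthogonal to the parity $\chi$ of the free bits. Averaging over those bits gives

$$\mathbb E|f-Z|\ge|\mathbb E[(f-Z)\chi]|=|f(\boldsymbol\omega)| .$$

Averaging also over the restriction and $\boldsymbol\omega$ yields $\int_{\mathbb X}|f-Z|>\frac12\int_{\mathbb X}|f|$. The sum $x_1+\dots+x_n$ is uniform modulo 1, so $\int_{\mathbb X}|f|=\Lambda/(8n)$. This contradicts the hypothesis. □

*Proof of Corollary 1:* The upper bound follows from (5), since $\ln N\le T^{1/L}$ and the supremum dominates every $q$-norm on $\mathbb X$.

For the lower bound, let $n$ be the largest even integer not exceeding $T/16$. The function in Theorem 2(b) has path norm $\Lambda$, and every $q$-norm dominates the 1-norm. For ReLU activations and $q=\infty$, use Theorem 2(a) with $w_i=\Lambda/N$, so that $\tau_n\ge\Lambda/2$. Both targets extend to depth $D$, with the same path norm, by a chain of unit-weight neurons with identity or ReLU activation, respectively. In both cases (6) gives $\ln P=\Omega(T^{1/L})$. □

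## VII. Conclusion

We have determined the exponent that governs the replacement of MAC hidden layers by MAM layers in high dimension. With $L$ MAM layers, the logarithm of the required size grows as $(\Lambda/\epsilon)^{1/L}$, up to logarithmic factors, for MAC networks of every fixed depth and any width. Equal expressive power therefore fails at polynomial size and fixed depth, already for one dense neuron. When the path norm, the depth and the tolerance are fixed, however, a number of MAM parameters linear in the input dimension always suffices.
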